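# One Message Short: The Complexity of the Communicative Multiagent Team Decision Problem for Every Fixed Team

Claude

*Autonomous unpublished manuscript*

## Abstract

Pynadath and Tambe showed that optimal teamwork in the COMmunicative Multiagent Team Decision Problem (COM-MTDP) is NEXP-complete in general and PSPACE-complete under free communication. Their lower bound uses agents who cannot communicate, and their upper bound uses agents who can transmit every observation. We classify all of the teams in between. Fix the number of agents and each agent's numbers of observations, messages, and actions. Apart from degenerate cases, the problem under free communication is PSPACE-complete if these numbers meet one of three explicit conditions, and NEXP-complete otherwise. In particular, when at least two agents can act, a shortage of one message symbol at each agent gives NEXP-hardness, however large the alphabets are. For every hard team and every $\delta>0$, it is NEXP-hard even to distinguish certain success from success probability $2^{-T^{1-\delta}}$ over horizon $T$. We also extend the classification to priced messages.

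## 1. Introduction

Agents who share a goal but not their sensors must decide both what to do and what to tell each other. Pynadath and Tambe (2002) introduced the COM-MTDP to measure how difficult these decisions are. Their main theorem states that the problem is NEXP-complete for two or more agents. They also show that free communication lowers the complexity to PSPACE.

These results rest on opposite extremes. The hardness proof gives the agents no messages at all. The PSPACE bound assumes that each agent has a separate message for every observation. Neither tells us the complexity for a team whose channel carries some, but not all, of what its members see. One might hope that a nearly sufficient channel allows at least approximate planning at single-agent complexity.

This paper settles the question for every fixed team, with three results.

First, we determine exactly which teams obtain the PSPACE bound from free communication, assuming PSPACE $\neq$ NEXP. One agent may have far fewer messages than observations, provided that it has enough to dictate its teammates' responses.

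Second, we strengthen the NEXP-hardness theorem to cover every other team. Hardness holds although communication is free, instantaneous, and noiseless, and it holds for very coarse approximation. The main difficulty is that the agents can exchange almost as many bits as they observe, so the reduction must force them to use their channel for something other than cheating.

Third, we classify teams whose messages have prices.

Section 2 defines the model and reviews related work. Section 3 proves the classification under free communication, and Section 4 extends it to costly communication. Section 5 summarizes, and Section 6 lists open questions.

## 2. The COM-MTDP Model for a Fixed Team

Section 2.1 separates the team from the domain in which it operates. Section 2.2 defines the classes of teams that appear in our results, Section 2.3 illustrates them, and Section 2.4 describes earlier work. We write $[m]=\{1,\dots,m\}$, and logarithms are binary.

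### 2.1 Teams and Domains

A *team* is a finite set of agents. Agent $i$ has nonempty finite sets $\Omega_i$, $\Sigma_i$, and $A_i$ of observations, messages, and actions, with sizes $\omega_i$, $m_i$, and $a_i$. Silence counts as one of the messages.

A *domain* consists of a finite state set $S$, an initial distribution, transition probabilities, joint observation probabilities, and a common reward. All are explicit tables of rational numbers. The horizon $T$ is given in unary.

In each epoch, the agents first receive their observations. They then simultaneously broadcast one message each. Finally, having heard these messages, they act. Agents have perfect recall. Policies are deterministic, which loses no generality. Let $V^*$ be the largest expected total reward of a joint policy. The *decision problem* of a team asks, given a domain and a rational $K$, whether $V^*\ge K$.

We consider two classes of communication:

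**Free Communication:** Rewards do not depend on messages.

**Priced Communication:** The domain also gives each message a nonnegative price, which may depend on the state. The prices of all messages sent are subtracted from the reward. Silence has price zero.

### 2.2 Classes of Agents and Teams

Agent $i$ *observes* if $\omega_i\ge2$ and *acts* if $a_i\ge2$. It *speaks* if $m_i\ge2$ and is *mute* otherwise. It is *overloaded* if $\omega_i>m_i$. A mute agent who does not act affects nothing, so we assume that all such agents have been deleted. A team is *nondegenerate* if some agent observes and some agent acts.

Put $\omega_{-i}=\prod_{j\ne i}\omega_j$ and $a_{-i}=\prod_{j\ne i}a_j$. A team is *reducible* if one of the following holds:

- **(R1)** No agent is overloaded.
- **(R2)** Exactly one agent $i$ is overloaded, and $m_i\ge (a_{-i})^{\omega_{-i}}$.
- **(R3)** Exactly one agent observes, and that agent is mute.

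### 2.3 Model Illustration

Consider a scout with 100 observations and a vehicle with two observations, two messages, and two actions. There are four ways for the vehicle to map its current observation to an action. A scout with four messages can name any of them, so (R2) holds. With three messages, the team is not reducible. If the vehicle acquires a third observation, then the team is not reducible even when the scout has 99 messages.

### 2.4 Related Work

#### 2.4.1 Decentralized Planning

The lower bound of Pynadath and Tambe (2002) comes from decentralized POMDPs (Bernstein, Givan, Immerman, & Zilberstein, 2002), and their PSPACE bound is case (R1). Goldman and Zilberstein (2004) also show that adding costly communication to the model leaves its worst-case complexity unchanged. Rabinovich, Goldman, and Rosenschein (2003) use multi-prover proofs to obtain hardness of approximation for agents who do not communicate. These results do not address a prescribed free channel.

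Peralez, Delage, Buffet, and Dibangoye (2024) give algorithms for hierarchical information sharing. Liu, You, and Zhang (2026) give algorithms, along with NP- and PSPACE-hardness results, for optimizing communication under structural assumptions. The response tables behind (R2) resemble the prescriptions of Nayyar, Mahajan, and Teneketzis (2013).

#### 2.4.2 Bounded Communication

Bedaywi, Emmons, Haghtalab, and Russell (2026) prove NP-hardness of finding short protocols in one-shot games. Asadi, Hasegawa, and Le Gall (2026) construct, for each polynomial $p$, two-prover proofs for NEXP that tolerate $p(n)$ bits of leakage. There, the leakage bound is fixed before the protocol is chosen. Here, every additional epoch gives the agents more messages.

#### 2.4.3 Proof Techniques

Our consistency check adapts that of Fortnow, Rompel, and Sipser (1994), with a random mask in the spirit of Feige and Kilian (1998). Checking one secretly chosen constraint follows Papadimitriou and Tsitsiklis (1987). Section 3.5 uses the rectangle property of protocols and its connection with weak random sources (Chor & Goldreich, 1988), together with polynomial hashing (Wegman & Carter, 1981). The new ingredients are the two methods of occupying a channel in Sections 3.4 and 3.5.

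## 3. Complexity Analysis under Free Communication

**Theorem 1** *Fix a nondegenerate team with free communication.*

*(a) If the team is reducible, its decision problem is PSPACE-complete.*

*(b) Otherwise, its decision problem is NEXP-complete. Moreover, for every fixed $\delta>0$, it is NEXP-hard to distinguish $V^*=1$ from $V^*\le 2^{-T^{1-\delta}}$, even when $T\le|S|$ and the total reward is always 0 or 1.*

In our reductions, an overloaded agent is called Alice, and sometimes a second agent is called Bob. An *outlet* for Bob is an acting agent other than Alice, who must be Bob himself if Bob is mute. The *output* of an epoch is 1 if the outlet takes its first action, and 0 otherwise. With the outlet's cooperation, Bob can set the output to any bit that he knows before that epoch's messages are exchanged.

**Proof:** Theorem 2 gives part (a). For membership in NEXP, guess the policies as exponentially large tables and sum over all trajectories. For hardness, consider a team that is not reducible. It has an overloaded agent.

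Suppose that Alice is the only one. Since (R2) fails, another agent acts. If Alice speaks, Theorem 4 applies. If she is mute, then since (R3) fails, another agent, Bob, observes. He is not overloaded, so he speaks and therefore has an outlet. Theorem 3 applies.

Suppose instead that two agents are overloaded. If either acts, call that one Bob and the other Alice. If neither acts, then both speak and a third agent acts, and we name the two arbitrarily. In both cases, Bob has an outlet. Theorem 3 applies if Alice is mute, and Theorem 5 applies if she speaks. □

### 3.1 Reducible and Degenerate Teams

We use the fact that the single-agent POMDP problem with a unary horizon is PSPACE-complete, and NP-complete when there are no observations (Papadimitriou & Tsitsiklis, 1987).

**Theorem 2** *The decision problem is PSPACE-complete for a nondegenerate reducible team. It is NP-complete if some agent acts and none observes, and it is in P if no agent acts.*

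**Proof:** Consider the POMDP whose single controller receives the joint observation and selects the joint action. Its value bounds $V^*$ from above. Under (R1), the team attains this value by broadcasting all observations.

Under (R2), the other agents broadcast their observations. When agent $i$ chooses its message, it therefore knows the entire joint history except for their current joint observation $z$. It sends the table that maps each $z$ to their part of the optimal central action. There are $(a_{-i})^{\omega_{-i}}$ such tables. After the exchange, everyone knows both $z$ and the table, so the team again attains the central value.

Under (R3), the other agents receive no information and follow fixed action sequences. We enumerate these sequences and solve the observer's POMDP for each, reusing polynomial space.

If no agent observes, we guess a joint action sequence and evaluate it. If no agent acts, we evaluate a Markov chain.

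For the lower bounds, simulate each step of a POMDP by several epochs. An observing agent receives the observation one bit at a time, and an acting agent then spells out the action one bit at a time. If the observer acts, it fills both roles. Otherwise it speaks and can forward the bits. Omitting the observations gives NP-hardness. □

### 3.2 Trials and Proof Checking

Fix an NEXP-complete language $\mathcal L$ and an input $x$ of sufficiently large length $n$.

A *trial* is a domain without rewards, together with a Boolean circuit of fan-in two. The circuit reads the *record*, which lists all observations and actions but no messages, and declares success or failure. In describing trials, we store the clock and the current joint observation in the state. Any observation that we do not specify is constant.

**Lemma 1** *The hardness claim of Theorem 1(b) holds for a team if there are a polynomial $p$ and a polynomial-time map from inputs to trials such that:*

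1. *If $x\in\mathcal L$, some joint policy always succeeds. After $p(n)$ further epochs of communication, it lets a fixed acting agent, the* scribe*, know the record.*
2. *If $x\notin\mathcal L$, every joint policy fails with probability at least $1/p(n)$.*

**Proof:** Let the circuit have $G$ gates. Follow the trial by $p(n)$ epochs for communication, and then by $G$ epochs in which the scribe's actions claim a value for each gate.

At the start, the environment secretly chooses a uniform gate. It stores that gate's inputs, which are record bits or claimed values, as they appear. The team passes if the claim for this gate agrees with its inputs and the claim for the output gate is success. This requires polynomially many states.

If $x\in\mathcal L$, the team can pass with certainty. If the record is a failure, then either the output claim is failure or some gate is inconsistent. The chosen gate is independent of the run. Hence, for $x\notin\mathcal L$, the team passes with probability at most $1-1/(p(n)G)$.

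Let this procedure last $T_0$ epochs. Repeat it $k$ times with fresh randomness, and pay 1 at the end if every copy passes. Conditioned on all earlier random draws, the team's behavior in a copy is a joint policy for that copy. For $x\notin\mathcal L$, we obtain $V^*\le e^{-k/(p(n)G)}$.

We may assume that $1/\delta$ is an integer. Taking $k=(p(n)GT_0)^{1/\delta}$ and $T=kT_0$ gives $k/(p(n)G)\ge T^{1-\delta}$. The state contains the clock, so $T\le|S|$. □

We use the following form of the PCP theorem for NEXP (Babai, Fortnow, & Lund, 1991; Arora, Lund, Motwani, Sudan, & Szegedy, 1998; see Arora & Barak, 2009, Chapter 11).

> For every constant $\varepsilon>0$, there are a constant $q$, a polynomial $\ell=\ell(n)\ge n$, and a polynomial-time algorithm that maps $x$ and $r\in\{0,1\}^\ell$ to addresses $y_1(r),\dots,y_q(r)\in\{0,1\}^\ell$ and a predicate $\varphi_r$ on $\{0,1\}^q$. For a proof $\Pi:\{0,1\}^\ell\to\{0,1\}$, write $\Pi[r]$ for its $q$ bits at these addresses. If $x\in\mathcal L$, some $\Pi$ satisfies $\varphi_r(\Pi[r])=1$ for every $r$. If $x\notin\mathcal L$, every $\Pi$ satisfies this for at most an $\varepsilon$ fraction of the $r$.

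From now on, $m$ is Alice's number of messages. We take $\varepsilon=1/(2m)$ and pad $q$ to a power of two.

In each trial, Alice receives a uniform $r$ and a uniform mask $\kappa\in\{0,1\}^q$, and the team supplies $c\in\{0,1\}^q$. Alice then receives a uniform index $k\in[q]$, which selects the address $y=y_k(r)$, and the team supplies a bit $b$. The *check* passes if

$$\varphi_r(c\oplus\kappa)=1\quad\text{and}\quad b=(c\oplus\kappa)_k. \tag{1}$$

For $x\in\mathcal L$, the *honest values* $c=\Pi[r]\oplus\kappa$ and $b=\Pi(y)$ always pass.

**Lemma 2** *Let $x\notin\mathcal L$, and let $\mu$ be a function of $(r,\kappa)$ with at most $m2^q$ values. If $c$ is a function of $\mu$ and $b$ is a function of $(\mu,y)$, then the check fails with probability at least $1/(2q)$.*

**Proof:** Each value $\nu$ of $\mu$ defines a proof $\Pi_\nu=b(\nu,\cdot)$. If $(r,\kappa)$ passes for every $k$, then for $\nu=\mu(r,\kappa)$ we have

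$$\kappa=c(\nu)\oplus\Pi_\nu[r]\quad\text{and}\quad\varphi_r(\Pi_\nu[r])=1.$$

For each fixed $\nu$, this event has probability at most $2^{-q}/(2m)$. By a union bound, at least half of the pairs $(r,\kappa)$ fail for some $k$. □

### 3.3 A Mute Observer

**Theorem 3** *The hardness claim holds if Alice is mute and observes, while Bob observes and has an outlet.*

**Proof:** Being mute, Alice acts. She observes $r$ and $\kappa$ bit by bit and spells out $c$ with her actions. She then observes $k$ and spells out an address $y'$. Each bit of $y'$ is shown to Bob in the following epoch. The final output is $b$. The trial succeeds if $y'=y$ and the check passes.

For $x\in\mathcal L$, the honest values succeed, and Alice can reconstruct the record and serve as scribe. For any policy, $c$ is a function of $(r,\kappa)$. Since Alice is mute, the final output is a function $b(y')$. Success implies that $c$ and $b(y)$ pass the check. Apply Lemma 2 with $\mu=c$, and then Lemma 1. □

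### 3.4 One Overloaded Agent

When Alice speaks, we give her a stream of *labels* from $[m]$ that she must forward. Her extra observation lets us hide private bits in this stream.

A *dealing window* lasts $w$ epochs and delivers a fresh uniform bit $\beta$. Each epoch has an independent uniform label $\lambda\in[m]$. Alice observes $\lambda$ if $\lambda<m$, and she observes $m+\beta$ if $\lambda=m$. The labels are thus independent of $\beta$.

**Theorem 4** *The hardness claim holds if Alice, agent 1, is the only overloaded agent and $2\le m<(a_{-1})^{\omega_{-1}}$.*

**Proof:** Call the other agents the *crew*, and let $Z$ be their set of joint observations. A *table* maps $Z$ to joint crew actions. There are more than $m$ tables, so we can choose distinct tables $f_1,\dots,f_{m+1}$ such that $f_m$ and $f_{m+1}$ differ at exactly one point $z^*$.

*The trial.* In each epoch, the crew receives an independent uniform $z\in Z$. We set $w=n$ and use three kinds of windows, each of length $w$:

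- In a dealing window, the only *permitted* table is $f_\lambda$.
- In a *reply window*, Alice observes a uniform label $\lambda$. Table $f_\lambda$ is permitted, and so is $f_{m+1}$ if $\lambda=m$. The reply is read at the first epoch with $\lambda=m$ and $z=z^*$. It is 1 if the crew then plays $f_{m+1}(z^*)$, and 0 in all other cases.
- In an *address window* for a bit $\beta$, Alice observes a uniform $u\in[m+1]$. The label is $\lambda=u$ if $u\le m$, and $\lambda=1+\beta$ otherwise. Only $f_\lambda$ is permitted.

A *violation* occurs when the crew's action is not the value at $z$ of a permitted table. Since $f_m$ and $f_{m+1}$ differ at only one point, every table that is not permitted causes a violation for some $z$.

The trial proceeds as follows:

1. Deal the bits of $r$ and $\kappa$.
2. Run $e=\lceil q/\log m\rceil$ epochs with no labels or requirements. Note that $2^q\le m^e\le m2^q$.
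3. Read $c$ in $q$ reply windows.
4. Deal the bits of $k$.
5. Run an address window for each bit of $y=y_k(r)$.
6. Read $b$ in a reply window.

The environment need not remember $r$ or $y$, because only the circuit computes the labels in step 5.

A run is *void* if a dealing window lacks label $m$, a reply window lacks an epoch at which to read, or an address window does not contain label $1+\beta$ more often than label $2-\beta$. These last two labels have probabilities $2/(m+1)$ and $1/(m+1)$. By Hoeffding's inequality and a union bound, $\Pr(\text{void})=2^{-\Omega(n)}$. The trial succeeds if it is void, or if there is no violation and the check passes.

*Completeness.* The crew members are not overloaded, so they share $z$. Alice sends each label, and in step 2 she sends the honest $c$. The crew plays permitted tables, replies with $c$, recovers $y$ by comparing label counts, and replies with $\Pi(y)$. Every observer speaks, so any acting agent can afterwards serve as scribe.

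*Soundness.* Let $x\notin\mathcal L$ and fix a joint policy. Let $h$ list Alice's earlier messages and the earlier values of $z$. Together with Alice's current message, $h$ determines the table that the crew plays.

At a window epoch, call $h$ *tight* if every label has a message that yields a permitted table. There are $m$ messages and $m$ labels, and different labels permit disjoint sets of tables. So when $h$ is tight, each label has exactly one such message.

Call the epoch *irregular* if $h$ is not tight or if Alice's message yields a table that is not permitted. Consider the first irregular epoch. If its history is not tight, then a label without a suitable message is drawn with conditional probability at least $1/(m+1)$. Any table that is not permitted causes a violation with conditional probability at least $1/|Z|$, because Alice sends her message before hearing about $z$. With $C=(m+1)|Z|$, it follows that

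$$\Pr(\text{some epoch is irregular})\le C\,\Pr(\text{violation}). \tag{2}$$

Now define a shadow run using the same random draws. In window epochs, Alice sends the unique suitable message for $(h,\lambda)$, or a fixed message if $h$ is not tight. All other decisions follow the given policy. The shadow and real runs coincide unless the real run has an irregular epoch.

Condition on all draws other than $(r,\kappa,k)$. The labels in step 5 are then functions of $y$, and all other labels are fixed. In the shadow run, the crew's history through step 1 is therefore fixed. Alice's messages in step 2 form a function $\mu(r,\kappa)$ with at most $m2^q$ values. The reply $c$ is a function of $\mu$, and $b$ is a function of $(\mu,y)$. Lemma 2 and Inequality 2 give

$$\frac1{2q}\le \Pr(\text{real check fails})+C\Pr(\text{violation})\le (C+1)\bigl(\Pr(\text{failure})+\Pr(\text{void})\bigr).$$

The failure probability is thus at least a positive constant, and Lemma 1 applies. □

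### 3.5 Two Overloaded Agents

With two overloaded agents, there may be too few tables to test Alice's labels as they arrive. We instead show that repeated cheating leaves Bob uncertain about past labels. A final examination detects this uncertainty, using a question that Bob cannot forward in time.

**Theorem 5** *The hardness claim holds if Alice and Bob are both overloaded, Alice speaks, and Bob has an outlet.*

**Proof:** Let $s\ge1$ be Bob's number of messages, and set $w=16qm^2(q+\ell)$.

*Rounds.* A *declaring window* consists of $w^3$ pairs of epochs and one closing epoch. In each epoch, Alice observes a uniform label from $[m]$, with one exception. In the first epoch of a pair, if the window has not yet had a wildcard, she instead observes the *wildcard* $m+1$ with probability $w^{-2}$. The output $\beta$ of the next epoch is the *declared bit*, and the wildcard's label is defined to be $1+\beta$. If no wildcard occurs, the declared bit is 0.

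A *round* deals $r$ and $\kappa$, reads $c$ in $q$ declaring windows, deals $k$, and reads an address $y'$ in $\ell$ declaring windows. Bob observes each bit of $y'$ in the closing epoch of its window. The last output of the round is $b$. Let $L$ be the length of a round, and put

$$K_1=3\lceil n\log(s+1)\rceil,\quad J=8q\lceil\log(4mK_1)\rceil,\quad N=JL+n,\quad K_2=3\lceil N\log m\rceil.$$

All of these are polynomially bounded in $n$.

*The examination matrix.* Encode $[m]^N\times[s+1]^n$ injectively in $\mathrm{GF}(2^d)$, with $d$ polynomially bounded. We take $d$ to be twice a power of three, so that $t^d+t^{d/2}+1$ is an explicit irreducible polynomial. A *seed* is a uniform polynomial of degree less than $K_1K_2$ over this field. The first bits of its values form a matrix

$$g:[m]^N\times[s+1]^n\to\{0,1\}$$

in which any $K_1K_2$ entries are independent and uniform. Call the seed *good* if no $K_1\times K_2$ submatrix is constant. A seed fails to be good with probability at most

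$$m^{NK_1}(s+1)^{nK_2}\,2^{1-K_1K_2}\le 2^{1-K_1K_2/3}\le\tfrac12.$$

*The trial.*

1. Bob observes the seed bit by bit.
2. The team plays $J$ rounds with fresh draws. Let $E\in[m]^{JL}$ list their labels.
3. Over $n$ epochs, Alice observes a uniform $F\in[m]^n$ while Bob observes an independent uniform $Q\in[s+1]^n$.
4. In one final epoch, the output must equal $g(\rho,Q)$, where $\rho$ is the concatenation of $E$ and $F$.

Steps 3 and 4 form the examination. A run is *void* if a dealing window lacks label $m$ or a declaring window lacks a wildcard. For each window, this has probability at most $e^{-w/m}$, so $\Pr(\text{void})=2^{-\Omega(n)}$. A void run succeeds. Any other run succeeds if every round has $y'=y$ and passes its check, and the final output is correct. The environment stores only the clock and a constant amount of other data.

*Completeness.* Alice sends every label and then sends $F$. At a wildcard, she sends $1+\beta$, where $\beta$ is the honest bit to be declared. In the second epoch of each pair, Bob outputs 1 exactly when her preceding message was 2. Her messages therefore equal the labels, and the declarations are honest. Bob ends each round with $\Pi(y')$, and he knows $g(\rho,Q)$ before the last epoch. Alice speaks, and Bob either speaks or is the outlet, so the outlet can serve as scribe.

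*Soundness.* Let $x\notin\mathcal L$. Fix a joint policy and a good seed. It suffices to show that the conditional failure probability is at least an inverse polynomial. We may assume that both it and $\Pr(\text{void})$ are at most $1/(8q)$.

For the analysis, show Bob the bits of the true address $y$ in place of $y'$. This leaves the success event unchanged: the two processes agree until the first incorrectly declared address bit, after which both fail unless void.

For round $j$, let $X_j$ denote its random draws, $Y_j$ its true address, $E_j$ its labels, and $M_j$ Alice's messages. Without subscripts, these symbols denote the sequences over all rounds. We write $H$ for Shannon entropy.

*Step 1: The labels almost fill the channel.* Divide round $j$ into the pairs of its declaring windows and single epochs. For each such block, condition on $X_{<j}$, on the round's $(r,\kappa,k)$, and on all earlier draws in the round. These determine $Y_j$ and all earlier labels.

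A single epoch then has a uniform label. The labels of a pair are distributed as $(1-\eta)U+\eta\nu$, where $U$ is uniform on $[m]^2$, $\nu$ is some distribution, and $\eta\in\{0,w^{-2}\}$. The sum of the squared probabilities is at most

$$\frac{1-\eta^2}{m^2}+\eta^2\le\frac{1+m^2w^{-4}}{m^2}.$$

Entropy is at least the negative logarithm of this sum, so the pair has entropy at least $2\log m-2m^2w^{-4}$. There are $(q+\ell)w^3$ pairs. The chain rule and our choice of $w$ give

$$H(E_j\mid X_{<j},Y_j)\ge L\log m-\frac1{8q}. \tag{3}$$

*Step 2: The messages reveal more than the labels.* Let $\hat b(X_{<j},E_j,Y_j)$ be a most likely value of the round's answer $b$ given these variables. Fix $X_{<j}$ and the draws $\xi$ of round $j$ other than $(r,\kappa,k)$. Then $c$ is a function of $(r,\kappa)$, because it is declared before $k$ is dealt. The labels are a function $E_j=\Lambda(\xi,c,y')$. Define

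$$b'(c,y)=\hat b\bigl(X_{<j},\Lambda(\xi,c,y),y\bigr).$$

By Lemma 2 with $\mu=c$, the pair $(c,b')$ fails the check with probability at least $1/(2q)$. However, it passes on every successful run that is not void and has $b=\hat b$. Averaging over the fixed draws, we obtain

$$\Pr(b\ne\hat b)\ge\frac1{2q}-\frac1{8q}-\frac1{8q}=\frac1{4q}.$$

The entropy of a bit is at least the probability of its less likely value. Also, $(X_{<j},M_j,Y_j)$ determines everything seen by agents other than Alice, so it determines $b$. Hence

$$H(M_j\mid X_{<j},E_j,Y_j)\ge H(b\mid X_{<j},E_j,Y_j)\ge\frac1{4q}. \tag{4}$$

*Step 3: Uncertainty accumulates.* The draws $X_{<j}$ determine $E_{<j}$, $M_{<j}$, and $Y_{<j}$, while $Y_{>j}$ is independent of $X_{\le j}$. The chain rule and Inequalities 3 and 4 give

$$H(E,M\mid Y)\ge\sum_{j=1}^J H(E_j,M_j\mid X_{<j},Y_j)\ge JL\log m+\frac J{8q}.$$

Since $H(M\mid Y)\le JL\log m$, we conclude that

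$$H(E\mid M,Y)\ge\frac J{8q}\ge\log(4mK_1). \tag{5}$$

*Step 4: The examination detects the uncertainty.* Let $\tau$ consist of $(M,Y)$, all messages in the examination, and the final output. The pair $(M,Y)$ determines all earlier messages and Bob's earlier observations.

A run produces a given $\tau$ exactly when two conditions hold. First, $(X,F)$ must produce its $(M,Y)$ and Alice's examination messages, given the other messages in $\tau$. Second, $Q$ must produce the other messages and the final output, given Alice's messages. Therefore, conditioned on $\tau$, the row $\rho$ and the column $Q$ are independent, and $Q$ is uniform on some set $C_\tau$.

For fixed $(X,F)$, the value of $\tau$ is determined by Bob's $n+1$ messages and the final output. The corresponding sets $C_\tau$ thus partition $[s+1]^n$ into at most $2s^{n+1}$ parts, so

$$\Pr(|C_\tau|<K_2)\le\frac{2s^{n+1}K_2}{(s+1)^n}=2^{-\Omega(n)}. \tag{6}$$

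Let $M'$ be Alice's $n+1$ examination messages. The tuples $(\tau,Q)$ and $(M,Y,Q,M')$ determine each other. Conditional independence and Inequality 5 give

$$\begin{aligned}
H(\rho\mid\tau)&=H(\rho\mid M,Y,Q,M')\\
&\ge H(E\mid M,Y)+n\log m-(n+1)\log m\;\ge\;\log K_1+2.
\end{aligned}$$

Given $\tau$, order the rows by their conditional probabilities $p_1\ge p_2\ge\cdots$, and put $\theta_\tau=\sum_{i>K_1}p_i$. Revealing whether $\rho$ is among the first $K_1$ rows shows that $H(\rho\mid\tau)\le1+\log K_1+\mathbb E[\theta_\tau]\,N\log m$. Therefore

$$\mathbb E[\theta_\tau]\ge\frac1{N\log m}. \tag{7}$$

Suppose that $|C_\tau|\ge K_2$. Divide the ordered rows into consecutive groups of $K_1$, and choose $\lfloor|C_\tau|/K_2\rfloor$ disjoint groups of $K_2$ columns in $C_\tau$. Because the seed is good, each full row group and each column group meet in an entry that differs from the final output. For the $i$th row group, this entry has conditional probability at least $p_{iK_1}/|C_\tau|$. Monotonicity gives $\sum_i p_{iK_1}\ge\theta_\tau/K_1$, where the sum is over the full groups. The final output is thus wrong with conditional probability at least $\theta_\tau/(2K_1K_2)$.

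Combining this with Inequalities 6 and 7, and discarding void runs, we find that the trial fails with probability at least

$$\frac1{2K_1K_2N\log m}-2^{-\Omega(n)}.$$

At least half of the seeds are good, so Lemma 1 applies. □

## 4. Extension to Costly Communication

Prices allow a domain to close the channel at chosen times, which makes most reducible teams hard as well.

**Theorem 6** *Fix a nondegenerate team with priced communication. Its decision problem is PSPACE-complete if exactly one agent observes and that agent is either mute or the only one who acts. Otherwise, it is NEXP-complete.*

**Proof:** Under the stated condition, no message can give an acting agent new information, so silence is optimal. Enumerating the other agents' action sequences and solving the observer's POMDP takes polynomial space. The lower bound of Theorem 2 still applies. Membership in NEXP for all teams follows as in Theorem 1.

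If the condition fails, then either two observers are mute, or some observer speaks while a different agent acts. In the first case, both observers are overloaded, and Theorem 1(b) gives hardness with all prices zero.

In the second case, we simulate the two-agent team whose triples $(\omega_i,m_i,a_i)$ are $(3,2,1)$ and $(1,1,3)$. That team is not reducible. Each of its epochs becomes five: two show the observation in binary, one allows the observer to choose between silence and one other free message, and two let the acting agent spell out its action. Every other message except silence costs 1.

In the domains of Theorem 1(b), a run that pays a price earns at most 0. Replacing priced messages by silence therefore cannot lower the value, and the simulation preserves $V^*$. □

We can also fix the prices in advance. For teams whose members all observe and act, only the number of free messages matters.

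**Theorem 7** *Fix a team of at least two agents who all observe and act, and fix state-independent prices. If deleting the messages of positive price leaves a team satisfying (R1) or (R2), the decision problem is PSPACE-complete. Otherwise it is NEXP-complete, however small the positive prices are.*

**Proof:** In the first case, free messages attain the central value, so Theorem 2 applies. In the second, the remaining team also fails (R3), so Theorem 1(b) applies to it. If there are positive prices, scale the reward for success to the least of them. As in Theorem 6, paying for a message then cannot help. □

| Team | Free Comm. | Priced Comm. |
|---|---|---|
| No agent acts | in P | in P |
| Some agent acts, none observes | NP-complete | NP-complete |
| One observer, who is mute or the only acting agent | PSPACE-complete | PSPACE-complete |
| Any other reducible team | PSPACE-complete | NEXP-complete |
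| Any other team | NEXP-complete | NEXP-complete |

Table 1: Complexity of the COM-MTDP for every fixed team.

Table 1 collects the classification. In its first two rows, silence is optimal, so prices make no difference. The results have three consequences for team design:

- Under free communication, one message symbol can separate PSPACE-completeness from NEXP-completeness.
- A single agent with a rich sensor need not have an equally rich channel. Under (R2), its teammates' alphabets determine how many messages it needs.
- Approximation does not remove the difficulty. Since P $\ne$ NEXP, no polynomial-time algorithm achieves the distinction in Theorem 1(b) for any hard team.

## 5. Summary

The NEXP-hardness of the COM-MTDP does not depend on silencing the agents or charging them for messages. It holds, with an almost exponential approximation gap, for every nondegenerate team outside conditions (R1)–(R3). Each of those conditions gives a reduction to single-agent planning, so the classification is complete.

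## 6. Future Work for COM-MTDP Complexity Analysis

First, our teams use a noiseless broadcast channel. Point-to-point or noisy channels may have different thresholds.

Second, our hard domains have hidden state. With fixed observation alphabets, collective observability bounds the number of states, so a corresponding classification for that setting would have to let the alphabets grow.

Third, our reductions use nearly incompressible observations. It remains open whether a channel whose capacity exceeds the entropy rate of the observations makes approximate planning easier.
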